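# AN ELEMENTARY PROOF OF CONSISTENCY FOR THE MODE-EXISTENCE STATISTIC

Claude

*Autonomous unpublished manuscript*

Minnotte's mode-existence test measures the mass of a mode of a normal kernel density estimate at the bandwidth where that mode splits. An elementary proof of his consistency theorems is given, for bounded densities which are twice continuously differentiable inside a compact support, with nondegenerate stationary points and nonzero slopes at the endpoints. It uses Doob's inequality, the central limit theorem and the fact that smoothing lowers peaks, in place of the asymptotic theory of critical bandwidths. The logarithms in the published rates disappear. For a unimodal density the statistics of the first two modes are $O_P(n^{-3/5})$. For a bimodal density each has error $O_P(n^{-2/5})$, provided the density is lower at the adjacent endpoint than at the antimode. This proviso is tacit in the original proof, and the published rate is shown to be false whenever it fails.

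*AMS subject classifications.* Primary 62G10, 62G07; secondary 62G20.

*Key words and phrases.* Critical bandwidth, excess mass, heat equation, mode tree.

## 1. Introduction.

A *mode* of a density is a local maximum, and an *antimode* is a local minimum. Given independent observations $X_1,\dots,X_n$ from a density $f$, the normal kernel estimate

$$\hat f_h(x)=\frac1n\sum_{i=1}^n\phi_h(x-X_i),\qquad \phi_h(x)=\frac1h\,\phi\Big(\frac xh\Big),$$

may show modes which $f$ does not have. Silverman (1981) tests the number of modes through the critical bandwidths at which new ones appear, and Müller and Sawitzki (1991) do so through excess mass. Minnotte (1997) tests modes one at a time. He follows a mode down the mode tree of Minnotte and Scott (1993) until it splits, and measures its mass there. His main result, Theorems 2 and 3 of that paper, is that this statistic is consistent, at rate $n^{-3/5}(\log n)^{3/4}$ for unimodal $f$ and $n^{-2/5}(\log n)^{1/2}$ for bimodal $f$.

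The published proof is brief because it rests on two substantial works. One is the analysis of estimated modes and critical bandwidths by Mammen, Marron and Fisher (1992), which goes through an asymptotic formula for the expected number of modes. The other is the uniform convergence rate of Silverman (1978), obtained by strong approximation. Later studies of the critical bandwidth, such as Hall and York (2001) and Hall, Minnotte and Zhang (2004), go further and identify limit distributions. Minnotte writes out the proof for whichever of the two modes splits first. The other is tested at a critical bandwidth of random index, to which results for a fixed index do not directly apply.

The proof below needs none of this theory and treats the two modes alike. One second-moment bound controls the noise at all locations and bandwidths. The random test bandwidth is then located by comparing two heights. Until the leftmost mode splits, it can only rise as $h$ decreases. At a bandwidth slightly smaller in order than $n^{-1/5}$, however, the central limit theorem produces a mode low on the left flank of $f$. The split must therefore have occurred already.

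The ingredients are known. That smoothing lowers peaks is the causality principle of scale space; see Koenderink (1984), Babaud, Witkin, Baudin and Duda (1986) and Chaudhuri and Marron (2000). The noise bound uses a decomposition into shells, as in Kim and Pollard (1990). The upper bound on the bandwidth follows the usual pattern of controlling the slope away from a mode and the curvature near it; see Hall, Minnotte and Zhang (2004, Section 5.4), who refer to Mammen, Marron and Fisher (1992) and Silverman (1983). Bounding a mass by width times height, and using the heat equation for monotonicity of the mass, are Minnotte's ideas. The contribution here is the comparison of heights and the short route which it allows.

## 2. The test statistic.

The estimate $\hat f_h$ is analytic and is strictly monotone on either side of the data, so it has finitely many stationary points. Label its modes and antimodes $u_1<u_2<\dots<u_{2k-1}$, with odd indices for modes, and put $u_0=-\infty$ and $u_{2k}=\infty$. The mass of the mode $u_i$ is

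$$M_i(h)=\int_{u_{i-1}}^{u_{i+1}}\big[\hat f_h(x)-\max\{\hat f_h(u_{i-1}),\hat f_h(u_{i+1})\}\big]_+\,dx .$$

The only result on kernel estimates that we quote is the deterministic one on which the definition of the test rests: *the number of modes of $\hat f_h$ is a nonincreasing, right-continuous function of $h$* [Silverman (1981)]. Thus there are critical bandwidths $h_{\mathrm{crit},k}$ such that $\hat f_h$ has more than $k$ modes exactly when $h<h_{\mathrm{crit},k}$. A sign change of $\hat f_h'$ survives small changes in $h$. Hence the modes and antimodes move continuously on any interval of bandwidths on which their number is constant.

The consistency theorems concern the two modes present between $h_{\mathrm{crit},2}$ and $h_{\mathrm{crit},1}$. As in the original, it is understood that this range is nonempty. As $h$ decreases, a mode *splits* when a new antimode appears between the two which enclose it. Let $\tau_1$ and $\tau_3$ be the bandwidths at which the left and right modes first split. The test statistics $M_1$ and $M_3$ are their masses at $\tau_1$ and $\tau_3$, or equivalently the limits of their masses from above. If a mode never splits we put $\tau_i=0$; the probability of this will be shown to tend to zero.

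By reflection it suffices to study the left mode. Write $\tau=\tau_1$. Let $u(h)$ be the leftmost mode of $\hat f_h$ and, for $h<h_{\mathrm{crit},1}$, let $v(h)$ be the leftmost antimode. Until the left mode splits, nothing new appears to the left of $v(h)$. So $M_1=M_1(\tau)$, and

$$\tau\le h_{\mathrm{crit},2},\qquad u\text{ and }v\text{ are continuous for }\tau\le h<h_{\mathrm{crit},1},\ h>0. \tag{1}$$

Nothing else about the mode tree will be used.

## 3. Theoretical results.

Theorems 1–3 are numbered as in Minnotte (1997). The first is not needed for consistency, but it takes only a few lines and is included for completeness.

**THEOREM 1.** *If $h_1<h_2$ and the normal kernel estimates $\hat f_{h_1}$ and $\hat f_{h_2}$ have equally many modes, then $M_i(h_1)\ge M_i(h_2)$ for each mode $u_i$.*

The remaining results use Minnotte's conditions, which he takes from Mammen, Marron and Fisher (1992).

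**ASSUMPTIONS.**

(A1) The density $f$ is bounded and its support is a compact interval $[a,b]$.

(A2) $f\in C^2(a,b)$.

(A3) $f'(a+)>0>f'(b-)$.

(A4) At each zero of $f'$ in $(a,b)$, $f>0$ and $f''\ne0$.

His fifth condition, that $f''$ be finite at these zeros, follows from (A2).

**THEOREM 2.** *If $f$ satisfies* (A1)–(A4) *and has a single mode $z_1$, then $M_i=O_P(n^{-3/5})$ for $i=1,3$.*

For a bimodal $f$ with modes $z_1<z_3$ and antimode $z_2$, the population masses are

$$\mathscr M_1=\int_{-\infty}^{z_2}[f(x)-f(z_2)]_+\,dx,\qquad \mathscr M_3=\int_{z_2}^{\infty}[f(x)-f(z_2)]_+\,dx .$$

**THEOREM 3.** *Let $f$ be bimodal and satisfy* (A1)–(A4). *If $f(a+)<f(z_2)$, then $M_1-\mathscr M_1=O_P(n^{-2/5})$. If $f(b-)<f(z_2)$, then $M_3-\mathscr M_3=O_P(n^{-2/5})$.*

The endpoint conditions hold automatically when $f$ is continuous on the line. They are absent from Minnotte's statement, but his proof uses them when it chooses $t<z_1$ with $f(t)=f(z_2)$ and expands $f$ about $t$. The next result shows that Theorem 3 covers every case in which the published statement is true.

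**THEOREM 4.** *Let $f$ be bimodal and satisfy* (A1)–(A4), *with $f(a+)\ge f(z_2)$. Then $M_1-\mathscr M_1=O_P(n^{-1/5})$, but*

$$\frac{\mathscr M_1-M_1}{n^{-2/5}(\log n)^{1/2}}\to\infty\quad\text{in probability}.$$

*The same holds for $M_3$ and $\mathscr M_3$ if $f(b-)\ge f(z_2)$.*

An example is the density proportional to $2+\sin x$ on $[0,3\pi]$.

The proofs, given in the Appendix, turn on two propositions.

**PROPOSITION 1.** *On an interval of bandwidths on which a mode of $\hat f_h$ and its neighboring antimodes move continuously, the height of the mode is nonincreasing in $h$. With modes and antimodes interchanged, the height is nondecreasing.*

**PROPOSITION 2.** *If $f$ satisfies* (A1)–(A4) *and has one or two modes, then $n^{1/5}\tau_i$ and its reciprocal are $O_P(1)$ for $i=1,3$.*

## 4. Future directions.

The rate in Theorem 2 is the one known for the excess mass statistic under unimodality [Cheng and Hall (1998)]. It would be of interest to find a limit distribution for $n^{3/5}M_i$ and to compare it with that of the resampled statistic. The results above concern the statistic alone, and do not address the accuracy of the Monte Carlo $p$-values.

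## APPENDIX

Primes on $\hat f_h$ denote derivatives in $x$. Differentiating the kernel gives $\partial_h\phi_h=h\phi_h''$, and hence $\partial_h\hat f_h=h\hat f_h''$.

**PROOF OF PROPOSITION 1.** Let $x_h$ be the mode and $H(h)=\hat f_h(x_h)$. For $g$ near $h$, each of $x_g$ and $x_h$ lies between the antimodes which enclose the other. Therefore

$$\hat f_g(x_h)-\hat f_h(x_h)\le H(g)-H(h)\le\hat f_g(x_g)-\hat f_h(x_g).$$

Dividing by $g-h$ and letting $g\to h$ gives $dH/dh=h\hat f_h''(x_h)\le0$. For an antimode, apply the same argument to $-\hat f_h$. □

**PROOF OF THEOREM 1.** On $[h_1,h_2]$ the number of modes is constant, so all modes and antimodes move continuously. By Proposition 1, the level $\lambda(h)=\max\{\hat f_h(u_{i-1}),\hat f_h(u_{i+1})\}$ is nondecreasing. Fix $\ell>\lambda(h_2)$ and put $A(h)=\int_{u_{i-1}}^{u_{i+1}}[\hat f_h-\ell]_+$. The integrand vanishes near the limits of integration, and is positive on a single, possibly empty, interval $(p,q)$ about the mode. Thus

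$$\frac{dA}{dh}=h\int_p^q\hat f_h''=h\big[\hat f_h'(q)-\hat f_h'(p)\big]\le0 .$$

So $M_i(h_1)\ge A(h_1)\ge A(h_2)$. Now let $\ell\downarrow\lambda(h_2)$. □

**Notation and bias.** From now on $f$ satisfies (A1)–(A4) and has one or two modes. Its set $S$ of stationary points in $(a,b)$ is then $\{z_1\}$ or $\{z_1,z_2,z_3\}$. Put

$$\delta=n^{-1/5},\qquad d(x)=\operatorname{dist}(x,S),\qquad f_h=\phi_h*f,\qquad e_h=\hat f_h-f_h .$$

The true and empirical distribution functions are $F$ and $F_n$. Positive constants $c$ and $C$ depend only on $f$ and may change from line to line. "With high probability" means with probability tending to one.

By Taylor's formula and the decay of normal tails, as $h\to0$,

$$f_h=f+O(h^2),\qquad f_h'=f'+O(h),\qquad f_h''=f''+o(1), \tag{2}$$

uniformly on compact subsets of $(a,b)$. For small $h$ we also have two bounds valid up to the boundary:

$$\operatorname{sgn}(f'(x))\,f_h'(x)\ge c\,d(x)-Ch,\qquad a<x<b, \tag{3}$$

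$$f_h(x)\le f(z_1)-c\,d(x)^2+Ch^2,\qquad a\le x\le z_1 . \tag{4}$$

Indeed, (A2)–(A4) give $|f'|\ge c\,d$, so (3) follows from (2) away from the endpoints. Near $a$, choose $\gamma,\eta>0$ with $f'\ge\gamma$ on $(a,a+2\eta)$. The function $f$ has bounded variation, and any jump at $a$ is upward. Hence $f_h'(x)=\int\phi_h(x-y)\,df(y)\ge\gamma/2-o(1)$ uniformly on $[a,a+\eta]$. The endpoint $b$ is symmetric. To obtain (4), integrate (3) from $x$ to $z_1$ and use (2) at $z_1$.

**LEMMA 1.** *There is a random variable $Z=O_P(1)$ such that, simultaneously for all $x$, all $h>0$ and $j=0,1,2$,*

$$|e_h^{(j)}(x)|\le Z\,\delta^{7/3}h^{-j-1}\big(\delta+h+d(x)\big)^{2/3}. \tag{5}$$

**PROOF.** Fix $z\in S$ and let $G(x)=(F_n-F)(x)-(F_n-F)(z)$. For $x\ge z$ put $p(x)=F(x)-F(z)$, so that $1-p(x)\ge F(z)>0$. Each process $1\{X_i\notin(z,x]\}/(1-p(x))$ is a martingale in $x$. Averaging over $i$ shows that $G/(1-p)$ is one too. Since $EG(x)^2\le p(x)/n$, Doob's $L^2$ inequality and its mirror image for $x\le z$ give

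$$E\sup_{|x-z|\le r}G(x)^2\le Cr/n=Cr\delta^5,\qquad r>0 .$$

Let $Z_z=\sup_x|G(x)|\,\delta^{-7/3}(\delta+|x-z|)^{-2/3}$. Summing over the shells $2^k\delta\le\delta+|x-z|<2^{k+1}\delta$, we get

$$EZ_z^2\le C\sum_{k\ge0}2^k\,2^{-4k/3}<\infty .$$

Integration by parts and $\int\phi^{(j+1)}=0$ give

$$e_h^{(j)}(x)=h^{-j-1}\int\phi^{(j+1)}(y)\,G(x-hy)\,dy .$$

Take $z$ nearest to $x$. Then $\delta+|x-hy-z|\le(\delta+h+d(x))(1+|y|)$, so (5) holds with $Z=C\max_{z\in S}Z_z$. □

Because (5) is simultaneous, the bandwidths and points in the next lemma may be random.

**LEMMA 2.** *Suppose that $h=o_P(1)$ and $\delta/h=O_P(1)$.*

(i) *There is $\rho=O_P(h)$ such that $\hat f_h'(x)f'(x)>0$ whenever $a<x<b$ and $d(x)\ge\rho$. In particular, all stationary points of $\hat f_h$ lie within $\rho$ of $S$, and $u(h)=z_1+O_P(h)$.*

(ii) *If $z\in S$ and $x=z+O_P(h)$, then $\hat f_h(x)=f(z)+O_P(h^2)$.*

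(iii) *If $\hat f_h(x)=f(z_1)+O_P(h^2)$, then $(z_1-x)_+=O_P(h)$.*

**PROOF.** With $r=d(x)/h$, (5) gives

$$|e_h^{(j)}(x)|\le Wh^{2-j}(1+r)^{2/3},\qquad W=Z(\delta/h)^{7/3}(1+\delta/h)^{2/3}=O_P(1). \tag{6}$$

By (3), $\hat f_h'(x)$ has the sign of $f'(x)$ as soon as $cr>C+W(1+r)^{2/3}$. This holds for all $r$ beyond a threshold which is $O_P(1)$. Since $\hat f_h'>0$ on $(-\infty,a]$ and $\hat f_h'<0$ on $[b,\infty)$, (i) follows.

Part (ii) follows from (2), (6) and $f'(z)=0$.

For (iii), first let $a\le x\le z_1$. Then (4) and (6) give $cr^2\le O_P(1)+W(1+r)^{2/3}$, so $r=O_P(1)$. If $x<a$, then $\hat f_h(a)\ge\hat f_h(x)$, so the same inequality holds with $r=(z_1-a)/h$. This has probability tending to zero. □

**PROOF OF PROPOSITION 2.** Let $R=R_n\to\infty$ be any deterministic sequence with $R\le\log n$. A sequence of nonnegative random variables is $O_P(1)$ if, for every such $R$, it is at most $R$ with high probability. It therefore suffices to show that $\delta/R\le\tau\le R\delta$ with high probability.

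*Step 1: at $h=R\delta$ there are no spurious modes.* Here $W=o_P(1)$ in (6). With $\rho$ from Lemma 2(i), it follows from (2) that $\hat f_h''=f''(z)+o_P(1)$ uniformly on $[z-\rho,z+\rho]$, for each $z\in S$. So, with high probability, $\hat f_h'$ changes sign exactly once in each of these intervals and nowhere else. Then $\tau\le h_{\mathrm{crit},2}\le R\delta$.

*Step 2: at $h=\delta/R$ the leftmost mode is low.* Fix $m$. For $k=1,\dots,m$, put $x_k=z_1-kR\delta$ and

$$Y_k=(nh^3)^{1/2}\hat f_h'(x_k)=(nh)^{-1/2}\sum_{i=1}^n\phi'\Big(\frac{x_k-X_i}{h}\Big).$$

By (2), $EY_k=\delta^{-1}R^{-3/2}\,O(R\delta)\to0$. By dominated convergence,

$$\operatorname{Cov}(Y_k,Y_l)=\int\phi'(y)\,\phi'\big(y+(k-l)R^2\big)f(x_k-hy)\,dy+O(h)\ \to\ 1\{k=l\}\,f(z_1)\int\phi'^2 .$$

The summands are bounded by $(nh)^{-1/2}\to0$. By the Lindeberg central limit theorem, $Y_1,\dots,Y_m$ converge jointly to independent, centered, nondegenerate normal variables. So the probability that none is negative tends to $2^{-m}$. If $Y_k<0$, then $u(h)<x_k$. As $m$ is arbitrary,

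$$u(h)<z_1-R\delta\quad\text{with high probability.}$$

By reflection, the rightmost mode of $\hat f_h$ lies to the right of $z_1$ with high probability. Thus $\delta/R<h_{\mathrm{crit},1}$ with high probability. Since $R$ is arbitrary, $\delta/h_{\mathrm{crit},1}=O_P(1)$.

When $d(x)\ge R\delta$, (5) gives $|e_h(x)|\le3ZR^{-1/3}d(x)^2$, which is negligible beside the quadratic term in (4). The height $H(h)=\hat f_h(u(h))$ of the leftmost mode therefore satisfies

$$H(\delta/R)\le f(z_1)-cR^2\delta^2\quad\text{with high probability.} \tag{7}$$

*Step 3: comparison of heights.* Let $g=\frac12\min\{\delta,h_{\mathrm{crit},1}\}$. By Step 2, $\delta/g=O_P(1)$, so Lemma 2(i) and (ii) give $H(g)=f(z_1)+O_P(\delta^2)$. With (7), this shows that with high probability

$$\delta/R<g<h_{\mathrm{crit},1}\qquad\text{and}\qquad H(\delta/R)<H(g).$$

But $H$ is nonincreasing between $\tau$ and $h_{\mathrm{crit},1}$, by (1) and Proposition 1. Hence $\tau>\delta/R$. □

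By Proposition 2, Lemma 2 applies at $h=\tau$, and $\tau=O_P(\delta)$. In the remaining proofs write $u=u(\tau)$, $v=v(\tau)$ and $\hat\lambda=\hat f_\tau(v)$. Let $w<u$ be the point with $\hat f_\tau(w)=\hat\lambda$. Then

$$M_1=\int_w^v(\hat f_\tau-\hat\lambda)=\max_{x\le v}\int_x^v(\hat f_\tau-\hat\lambda). \tag{8}$$

**PROOF OF THEOREM 2.** By Lemma 2(i), both $u$ and $v$ are $z_1+O_P(\delta)$. By (ii), both $\hat f_\tau(u)$ and $\hat\lambda$ are $f(z_1)+O_P(\delta^2)$. By (iii), $(z_1-w)_+=O_P(\delta)$. Therefore

$$M_1\le(v-w)\big(\hat f_\tau(u)-\hat\lambda\big)=O_P(\delta^3).\qquad\square$$

**PROOF OF THEOREM 3.** Put $\lambda=f(z_2)$, and fix $y_1\in(z_1,z_2)$ and $y_2\in(z_2,z_3)$. By (2) and (5), $\hat f_h'(y_k)=f'(y_k)+o_P(1)$ for $k=1,2$, uniformly over $\tau\le h\le\delta\log n$. So, with high probability, $v(h)$ equals neither $y_1$ nor $y_2$ in this range. At $h=\delta\log n$, Step 1 shows that $\hat f_h$ is bimodal with $y_1<v(h)<y_2$. By the continuity in (1), $y_1<v<y_2$ as well. Lemma 2 now gives

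$$v=z_2+O_P(\delta),\qquad\hat\lambda=\lambda+O_P(\delta^2).$$

The integral of $e_\tau$ over an interval is an increment of $\phi_\tau*(F_n-F)$. Its absolute value is thus at most $2\sup|F_n-F|=O_P(n^{-1/2})$. Hence, uniformly for $x$ in bounded sets,

$$\int_x^v(\hat f_\tau-\hat\lambda)=\int_x^v(f_\tau-\lambda)+O_P(\delta^2). \tag{9}$$

So far the endpoint condition has not been used. It allows us to fix $a_0\in(a,z_1)$ with $f(a_0)<\lambda$. With high probability $a_0<u$ and, by (2) and (5), $\hat f_\tau(a_0)<\hat\lambda$. Then $w>a_0$, so the maximum in (8) may be restricted to $x\ge a_0$. Using (9), and (2) on $[a_0,y_2]$, we obtain

$$M_1=\max_{a_0\le x\le v}\int_x^v(f-\lambda)+O_P(\delta^2)=\mathscr M_1+\int_{z_2}^v(f-\lambda)+O_P(\delta^2).$$

The last integral is $O_P(\delta^3)$. □

**PROOF OF THEOREM 4.** The preceding proof remains valid through (9). Let $Q(x)=F(x)-\lambda(x-a)$ and $Q_h=\phi_h*Q$, so that $Q_h'=f_h-\lambda$. Now $f>\lambda$ on $(a,z_2)$, so $Q(z_2)=\mathscr M_1$. Since $Q'(z_2)=0$, we have $Q_\tau(v)=\mathscr M_1+O_P(\delta^2)$, and (9) becomes

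$$\int_x^v(\hat f_\tau-\hat\lambda)=\mathscr M_1-Q_\tau(x)+O_P(\delta^2).$$

This applies at $x=a$, and also at $x=w$ because $v-w\le1/\hat\lambda$. By (8),

$$\mathscr M_1-M_1=Q_\tau(w)+O_P(\delta^2)\le Q_\tau(a)+O_P(\delta^2). \tag{10}$$

As $Q$ is Lipschitz and $Q(a)=0$, the right side is $O_P(\delta)$.

For a lower bound, (A3) and the positivity of $f-\lambda$ on $(a,z_2)$ give

$$Q(x)\ge\lambda(a-x)_++c(x-a)_+^2,\qquad x\le z_2 .$$

Let $N$ be standard normal. Uniformly in $x=a+sh\le y_1$, the region beyond $z_2$ contributes only a normal tail to $Q_h(x)$, and so

$$Q_h(x)\ge\lambda h\,E(-s-N)_++ch^2E(s+N)_+^2-o(h^2).$$

Put $L=(\log(1/h))^{1/2}$. If $s\ge L$, the second term is at least $ch^2L^2$ by Jensen's inequality. If $s<L$, the first is at least $\lambda hP(N>L+1)=h^{3/2+o(1)}$. In both cases $Q_h(x)\ge ch^2\log(1/h)$ for small $h$.

With high probability $w<u<y_1$, so (10) gives

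$$\mathscr M_1-M_1\ge c\tau^2\log(1/\tau)-O_P(\delta^2).$$

By Proposition 2, the right side divided by $\delta^2(\log n)^{1/2}$ tends to infinity in probability. Together with the upper bound in (10), this proves both assertions. □
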